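\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\risk}{\operatorname{risk}_\ell}
\DeclareMathOperator{\lip}{lip}

\title{Distributional Robustness and Lipschitz Regularisation:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cranko, Kornblith, Shi and Nock reformulate Wasserstein robust classification as a problem with Lipschitz constraints, and deduce a robustness certificate for deep networks. We give a short proof that calls on no duality theorem, convex conjugate or minimax theorem. The optimal multiplier is written down as an infimum of ratios, and is verified by mixing two perturbed copies of the sample. At a positive radius the original topological and Lipschitz hypotheses turn out to be unnecessary. Two constraints in the printed statements need correcting, as we show by example.
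\end{abstract}

\section{Introduction}

A model $f$ with loss $\ell_f$ is usually fitted to an empirical distribution $\hat\mu$ and then used on a different one. To allow for this, one may judge it by its \emph{robust risk} over a set $\mathcal P$ of distributions near $\hat\mu$,
\begin{equation}\label{eq:robust}
  \risk(f;\mathcal P) := \sup_{\nu\in\mathcal P}\int \ell_f\dd\nu .
\end{equation}
The main theorem of \citet[\S3]{cranko2018}, which extends a binary result of \citet[Theorem~3.11]{shafieezadeh2017}, evaluates \eqref{eq:robust} when $\mathcal P$ is a Wasserstein ball, the labels form an arbitrary metric space, and the loss is convex in the input. Applied at the last layer of a deep network, it gives a bound of the shape
\begin{equation}\label{eq:shape}
  \risk(f;\mathcal P)\le \int\ell_f\dd\hat\mu + \text{radius}\times\text{Lipschitz constant},
\end{equation}
provided labels are expensive enough to change.

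The original proof quotes the strong duality theorem of \citet{blanchet2019}, then evaluates the dual using Fenchel biconjugation and a minimax theorem. \citet{zhang2022} have since reduced the first step to one-dimensional Legendre duality. We replace both steps by direct arguments. The constraints of the reformulation say exactly that the loss lies below one cone for each sample point, and integrating the cones bounds the robust risk. To find the best cones we use a single observation: a mixture of two perturbed samples that respects the transport budget cannot beat the robust risk.

Section~\ref{sec:prelim} fixes notation; Section~\ref{sec:convex} contains the whole proof of the main theorem (Theorem~\ref{thm:main}); Section~\ref{sec:deep} derives the results for deep models, including \eqref{eq:shape}; Section~\ref{sec:discussion} compares the argument with earlier ones; and Section~\ref{sec:conclusion} concludes. Remarks~\ref{rem:labels} and~\ref{rem:scale} explain the two corrections, and the appendix settles the degenerate case of radius zero.

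\section{Preliminaries}\label{sec:prelim}

Write $[n]:=\{1,\dots,n\}$, $\delta_s$ for the unit mass at $s$, and $\Phi_\#\mu$ for the image of a measure $\mu$ under a map $\Phi$. The least Lipschitz constant of a map $g$ is $\lip(g)\in[0,\infty]$, and $\inf\emptyset:=\infty$.

Let $S$ be a measurable space with a finite, jointly measurable metric $d$. This includes the setting of \citet{cranko2018}, a Polish space with a finite, lower semicontinuous metric. With $\Pi(\mu,\nu)$ the set of couplings of the probability measures $\mu$ and $\nu$, the \emph{transport cost} and the \emph{Wasserstein ball} are
\[
  \cost_d(\mu,\nu):=\inf_{\pi\in\Pi(\mu,\nu)}\int d\dd\pi,
  \qquad
  \ball_{d,\rho}(\mu):=\{\nu:\cost_d(\mu,\nu)\le\rho\}.
\]
We fix a sample $s_1,\dots,s_n\in S$, repetitions allowed, and put $\hat\mu:=\avg\delta_{s_i}$. The supremum in \eqref{eq:robust} runs over those $\nu$ for which the integral exists in $[-\infty,\infty]$.

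\section{Robust convex classification}\label{sec:convex}

Let $S=X\times Y$, with inputs in a normed space $(X,|\cdot|)$ and labels in a metric space $(Y,d_Y)$. For a fixed $\kappa>0$ take
\begin{equation}\label{eq:metric}
  d\big((x,y),(x',y')\big):=d_X(x,x')+\kappa\, d_Y(y,y'),
\end{equation}
where $d_X(x,x'):=|x-x'|$. Write $s_i=(x_i,y_i)$ and $\ell_{f,y}:=\ell_f(\cdot,y)$. Convexity of the loss enters only through the following classical fact.

\begin{lemma}\label{lem:cone}
Let $g:X\to\R$ be convex, $x_0\in X$, $b\in\R$ and $\lambda\ge0$. Then $g(x)\le b+\lambda|x-x_0|$ for all $x\in X$ if and only if $g(x_0)\le b$ and $\lip(g)\le\lambda$.
\end{lemma}

\begin{proof}
Sufficiency is immediate, as is the necessity of $g(x_0)\le b$. If $g$ lies below the cone, then for $x,x'\in X$ and $m\ge1$ convexity gives
\[
  g(x')-g(x)\le\frac{g\big(x+m(x'-x)\big)-g(x)}{m}
  \le\lambda|x'-x|+\frac{b+\lambda|x-x_0|-g(x)}{m}.
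\]
Let $m\to\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\rho>0$; let $\ell_f:S\to\R$ be measurable; and let $\ell_{f,y}$ be convex for every $y\in Y$. Then
\begin{equation}\label{eq:main}
  \risk\big(f;\ball_{d,\rho}(\hat\mu)\big)=\inf_{\lambda,\,l}\Big(\lambda\rho+\avg l_i\Big),
\end{equation}
where the infimum is over $\lambda\ge0$ and $l\in\R^n$ such that
\begin{equation}\label{eq:constraints}
  \ell_f(x_i,y)-\lambda\kappa\, d_Y(y,y_i)\le l_i
  \quad\text{and}\quad
  \lip(\ell_{f,y})\le\lambda
  \qquad(i\in[n],\ y\in Y).
\end{equation}
The infimum is attained when it is finite. In particular, for any class $\mathcal F$ of such models, minimising the robust risk over $\mathcal F$ has the same optimal value as minimising $\lambda\rho+\avg l_i$ over $f\in\mathcal F$, $\lambda$ and $l$ subject to \eqref{eq:constraints}.
\end{theorem}

\begin{proof}
Let $R\in(-\infty,\infty]$ be the left side of \eqref{eq:main}. By Lemma~\ref{lem:cone} with $g=\ell_{f,y}$, $x_0=x_i$ and $b=l_i+\lambda\kappa\, d_Y(y,y_i)$, the constraints \eqref{eq:constraints} are equivalent to
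\begin{equation}\label{eq:cones}
  \ell_f(s)\le l_i+\lambda\, d(s_i,s)\qquad(i\in[n],\ s\in S).
\end{equation}

\emph{Every feasible pair has value at least $R$.} Let $\nu\in\ball_{d,\rho}(\hat\mu)$ and let $\pi\in\Pi(\hat\mu,\nu)$ have finite cost. Then $\pi=\avg\delta_{s_i}\otimes\nu_i$, where $\nu_i:=\pi(\{s_i\}\times\cdot\,)/\hat\mu\{s_i\}$. Integrating \eqref{eq:cones} against $\nu_i$ and averaging shows that $\int\ell_f\dd\nu$ exists and is at most $\avg l_i+\lambda\int d\dd\pi$. Take the infimum over $\pi$, then the supremum over $\nu$.

\emph{If $R<\infty$, some feasible pair has value at most $R$.} For a perturbed sample $t\in S^n$ define its excess loss and excess cost,
\[
  u(t):=\avg\ell_f(t_i)-R,\qquad v(t):=\avg d(s_i,t_i)-\rho .
\]
Given $t,t'\in S^n$ and $\alpha,\beta\ge0$, not both zero, divide the mass at each $s_i$ between $t_i$ and $t_i'$ in the ratio $\alpha:\beta$. If this costs at most $\rho$, the resulting distribution has risk at most $R$. That is,
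\begin{equation}\label{eq:mix}
  \alpha v(t)+\beta v(t')\le0\quad\Longrightarrow\quad\alpha u(t)+\beta u(t')\le0 .
\end{equation}
Now put
\begin{equation}\label{eq:lambda}
  \lambda:=\inf\Big\{\frac{u(t)}{v(t)}:t\in S^n,\ v(t)<0\Big\}.
\end{equation}
The unperturbed sample has $v=-\rho<0$, and every ratio is nonnegative by \eqref{eq:mix} with $\beta=0$. Hence $0\le\lambda<\infty$.

We claim that $u(t')\le\lambda v(t')$ for all $t'\in S^n$. If $v(t')<0$, this holds by \eqref{eq:lambda}. Otherwise take any $t$ with $v(t)<0$, and apply \eqref{eq:mix} with $\alpha=-v(t')/v(t)$ and $\beta=1$. This gives $u(t')\le v(t')\,u(t)/v(t)$, and the infimum over $t$ proves the claim. Written out, the claim says
\[
  \lambda\rho+\avg\big(\ell_f(t_i')-\lambda\, d(s_i,t_i')\big)\le R\qquad(t'\in S^n).
\]
The coordinates of $t'$ vary independently, so the numbers $l_i:=\sup_{s\in S}\big(\ell_f(s)-\lambda\, d(s_i,s)\big)$ are finite and $\lambda\rho+\avg l_i\le R$. They satisfy \eqref{eq:cones} by definition.
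\end{proof}

\begin{remark}\label{rem:labels}
\citet[\S3]{cranko2018} print the second constraint in \eqref{eq:constraints} as $\lip(\ell_{f,y_i})\le\lambda$, with $y_i$ in place of $y$. The two versions are the same whenever $\max_i\lip(\ell_{f,y_i})=\sup_y\lip(\ell_{f,y})$, for instance when every label occurs in the sample. In that case Theorem~\ref{thm:main} gives the statement exactly as printed. In general the constraint is needed for all labels, as the next example shows. \citet[Theorem~1]{ibrahim2024} also impose it for all labels in their treatment of the multiclass hinge loss.
\end{remark}

\begin{example}[Logistic regression with unseen labels]
Let $X=\R$, let $Y=\{-1,0,1\}$ with the discrete metric, and let the sample be the single point $(0,0)$. The softmax loss
\[
  \ell_f(x,y):=-xy+\log(e^{-x}+1+e^{x})
\]
has $\lip(\ell_{f,y})=1+|y|$ and $\ell_f(0,y)=\log3$. For $\mathcal F=\{f\}$ the printed problem therefore has value $\log3+\rho$. However, $\ell_f(m,-1)\ge2m$, and for large $m$ we may move mass $\rho/(m+\kappa)$ to $(m,-1)$. Letting $m\to\infty$ shows that the robust risk is at least $\log3+2\rho$, which is the value given by \eqref{eq:main}.
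\end{example}

\section{Robust classification with learned features}\label{sec:deep}

Now let $(X,d_X)$ be any metric space, and keep the metric \eqref{eq:metric} on $S$. Consider a model $f=h\circ\varphi$ whose feature map $\varphi$ takes values in a normed space $(Z,|\cdot|)$ and is $K$-Lipschitz, with $K>0$. The choice of \citet[\S4]{cranko2018} is $K=\lip(\varphi)$. On $T:=Z\times Y$ use the metric
\[
  d_T\big((z,y),(z',y')\big):=|z-z'|+\kappa K\,d_Y(y,y').
\]
Let $\Phi(x,y):=(\varphi(x),y)$. We assume that $d_T$, $\Phi$ and $\ell_h$ are measurable, and that $\ell_f=\ell_h\circ\Phi$. The next theorem and its argument are theirs, and are included to keep the paper self-contained.

\begin{theorem}\label{thm:push}
For every probability measure $\mu$ on $S$ and every $\rho\ge0$,
\begin{equation}\label{eq:push}
  \risk\big(f;\ball_{d,\rho}(\mu)\big)\le\risk\big(h;\ball_{d_T,\rho K}(\Phi_\#\mu)\big).
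\end{equation}
\end{theorem}

\begin{proof}
Since $d_T(\Phi(s),\Phi(s'))\le K d(s,s')$, the map $(\Phi,\Phi)$ sends a coupling of $\mu$ and $\nu$ to a coupling of $\Phi_\#\mu$ and $\Phi_\#\nu$ with at most $K$ times the cost. So if $\nu$ lies in the first ball, then $\Phi_\#\nu$ lies in the second. Finally $\int\ell_f\dd\nu=\int\ell_h\dd(\Phi_\#\nu)$.
\end{proof}

The right side of \eqref{eq:push} is their \emph{pushforward risk}. Theorem~\ref{thm:main} evaluates it.

\begin{proposition}\label{prop:deep}
Let $\rho>0$; let $\ell_h$ be real valued; and let $\ell_{h,y}$ be convex for every $y\in Y$. Then the pushforward risk at $\hat\mu$ is the infimum of $\lambda\rho+\avg l_i$ over $\lambda\ge0$ and $l\in\R^n$ such that
\begin{equation}\label{eq:deep}
  \ell_f(x_i,y)-\lambda\kappa\, d_Y(y,y_i)\le l_i
  \quad\text{and}\quad
  K\lip(\ell_{h,y})\le\lambda
  \qquad(i\in[n],\ y\in Y).
\end{equation}
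The two quantities therefore have the same infimum over any class of such models, where $K$ may depend on the model.
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:main} on $T$ to the sample $(\Phi(s_i))_{i\in[n]}$, with label weight $\kappa K$ and radius $\rho K$. Calling the multiplier there $\lambda'$, substitute $\lambda=K\lambda'$.
\end{proof}

\begin{remark}\label{rem:scale}
Besides having $y_i$ for $y$ as in Remark~\ref{rem:labels}, the printed proposition has $\lambda\kappa\lip(\varphi)$ where \eqref{eq:deep} has $\lambda\kappa$. The extra factor must be removed. Take $X=Z=\R$, $\varphi(x)=2x$, $Y=\{0,1\}$ with the discrete metric, $\ell_h(z,y)=y$, $\kappa=\rho=1$, and the single sample point $(0,0)$. All the mass can move to label $1$, so both sides of \eqref{eq:push} equal $1$. Yet the printed constraints admit $(\lambda,l_1)=(\frac12,0)$, which has value $\frac12$.

If $\varphi$ is constant, the choice $K=0$ makes $d_T$ degenerate. Labels then move for free, and the pushforward risk and the printed problem both have value $\sup_y\ell_h(\varphi(x_1),y)$ directly from their definitions.
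\end{remark}

\subsection{Lipschitz regularisation}

We can now make \eqref{eq:shape} precise. Define
\[
  \Lambda:=K\sup_{y\in Y}\lip(\ell_{h,y}),
  \qquad
  M:=\sup_{i\in[n],\ y\ne y_i}\frac{\ell_f(x_i,y)-\ell_f(x_i,y_i)}{\kappa\, d_Y(y,y_i)} .
\]

\begin{corollary}\label{cor:certificate}
Under the hypotheses of Proposition~\ref{prop:deep},
\[
  \risk\big(f;\ball_{d,\rho}(\hat\mu)\big)\le\avg\ell_f(x_i,y_i)+\rho\max\{\Lambda,M\}.
\]
If $M\le\Lambda$, the right side equals the pushforward risk.
\end{corollary}

\begin{proof}
When $\lambda:=\max\{\Lambda,M\}$ is finite, it satisfies \eqref{eq:deep} together with $l_i:=\ell_f(x_i,y_i)$. The bound then follows from Proposition~\ref{prop:deep} and Theorem~\ref{thm:push}. Conversely, \eqref{eq:deep} forces $\lambda\ge\Lambda$ and, on taking $y=y_i$, also $l_i\ge\ell_f(x_i,y_i)$. This gives the second claim.
\end{proof}

If $Y$ is finite and $\Lambda>0$, then $M\le\Lambda$ once $\kappa$ exceeds a threshold depending on the model. If the hidden layers consist of nonzero bounded linear maps $W_j$ and $1$-Lipschitz activations, one may take $K=\prod_j\|W_j\|_{\mathrm{op}}$.

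\begin{remark}
Moving each input $x_i$ by at most $\rho$ keeps the empirical distribution in $\ball_{d,\rho}(\hat\mu)$, so Corollary~\ref{cor:certificate} also bounds the adversarial risk on the sample. The comparison of adversarial and robust risks for a general distribution \citep[\S5]{cranko2018} is a separate application, independent of the main theorem, and we do not revisit it.
\end{remark}

\section{Discussion}\label{sec:discussion}

The usual route to \eqref{eq:main} has two stages: establish strong duality, then compute a supremum inside the dual. For the first, \citet{cranko2018} quote \citet{blanchet2019}, whose proof uses infinite-dimensional Fenchel duality and an approximation by compact sets. For the second they use biconjugation, a minimax exchange, and the dual description of the Lipschitz constant. Their sequel \citep{cranko2020} keeps the first stage and handles the second with difference-of-convex duality. \citet{chu2024} and \citet{chu2026} avoid duality by perturbing the sample directly. They obtain upper and lower bounds on the robust risk, which coincide under further conditions.

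The closest work, and the shortest proof of the first stage that we know, is that of \citet{zhang2022}. They show that the robust risk is increasing and concave in the radius, compute its Legendre transform, invert the transform by the biconjugation theorem, and obtain attainment from semicontinuity and coercivity. Their theorem allows general centres, subject to an interchangeability principle which is automatic for $\hat\mu$. For an empirical centre the steps just listed remain, and so does the second stage. The proof of Theorem~\ref{thm:main} works at one radius, so it has no value function to study and no transform to invert. Formula \eqref{eq:lambda} gives equality and attainment together, and Lemma~\ref{lem:cone} replaces the second stage. In hindsight, \eqref{eq:lambda} is a supporting slope of their value function.

The individual devices have precedents. \citet{gao2016} combine two transport maps whose costs lie on either side of the budget. They start from a dual minimiser and construct the maps from its first-order conditions, whereas we obtain the multiplier from arbitrary pairs and so need no optimality conditions. Choosing a scalar between two families of ratios is the one-dimensional step in the usual proof of the Hahn--Banach theorem, or equally the Fourier--Motzkin elimination of one variable. Integrating \eqref{eq:cones} is the standard weak duality argument. Lemma~\ref{lem:cone} is the familiar link between the growth of a convex function and its Lipschitz constant; see \citet[Theorem~10.5]{rockafellar1970} and \citet{khanh2024} for the Euclidean case.

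\section{Conclusion}\label{sec:conclusion}

The Lipschitz reformulation of robust classification rests on two elementary facts. A convex function below a cone has Lipschitz constant at most the slope of the cone, and mixtures of two perturbed samples determine the best slope. With the two corrections above, these facts give the reformulation for any metric space of labels, and with it the certificate for deep networks.

\begin{thebibliography}{99}

\bibitem[Blanchet and Murthy(2019)]{blanchet2019}
J.~Blanchet and K.~Murthy.
Quantifying distributional model risk via optimal transport.
\emph{Mathematics of Operations Research}, 44(2):565--600, 2019.

\bibitem[Chu(2026)]{chu2026}
H.~T.~M. Chu.
Concave certificates: Geometric framework for distributionally robust risk and complexity analysis.
arXiv:2601.01311, 2026.

\bibitem[Chu et~al.(2024)]{chu2024}
H.~T.~M. Chu, M.~Lin, and K.-C. Toh.
Wasserstein distributionally robust optimization and its tractable regularization formulations.
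arXiv:2402.03942, 2024.

\bibitem[Cranko et~al.(2018)]{cranko2018}
Z.~Cranko, S.~Kornblith, Z.~Shi, and R.~Nock.
Lipschitz networks and distributional robustness.
arXiv:1809.01129, 2018.

\bibitem[Cranko et~al.(2020)]{cranko2020}
Z.~Cranko, Z.~Shi, X.~Zhang, R.~Nock, and S.~Kornblith.
Generalised Lipschitz regularisation equals distributional robustness.
arXiv:2002.04197, 2020.

\bibitem[Gao and Kleywegt(2016)]{gao2016}
R.~Gao and A.~J. Kleywegt.
Distributionally robust stochastic optimization with Wasserstein distance.
arXiv:1604.02199, 2016.

\bibitem[Ibrahim et~al.(2024)]{ibrahim2024}
M.~Ibrahim, H.~Rozas, and N.~Gebraeel.
Wasserstein distributionally robust multiclass support vector machine.
arXiv:2409.08409, 2024.

\bibitem[Khanh et~al.(2024)]{khanh2024}
P.~D. Khanh, V.~V.~H. Khoa, V.~T. Phat, and L.~D. Viet.
Lipschitz modulus of convex functions via function values.
arXiv:2408.00586, 2024.

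\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem[Shafieezadeh-Abadeh et~al.(2017)]{shafieezadeh2017}
S.~Shafieezadeh-Abadeh, D.~Kuhn, and P.~Mohajerin Esfahani.
Regularization via mass transportation.
arXiv:1710.10016, 2017.

\bibitem[Zhang et~al.(2022)]{zhang2022}
L.~Zhang, J.~Yang, and R.~Gao.
A short and general duality proof for Wasserstein distributionally robust optimization.
arXiv:2205.00362, 2022.

\end{thebibliography}

\appendix

\section{Radius zero}

Wasserstein duality can fail at $\rho=0$ \citep[Remark~3]{zhang2022}, and it can do so under the hypotheses of \citet{cranko2018}. For $X=Y=\R$ and $\ell_f(x,y)=y^2$, the left side of \eqref{eq:main} is the empirical risk, while no pair is feasible. The following criterion identifies all the cases in which the identity survives. The statement and proof apply equally to the printed constraints of Remark~\ref{rem:labels}, and carry over to Proposition~\ref{prop:deep} by the same substitution as before.

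\begin{proposition}
Let $\rho=0$ and let $\ell_f:S\to\R$ be measurable. Then \eqref{eq:main} holds if and only if some pair satisfies \eqref{eq:constraints} and each $\ell_f(x_i,\cdot)$ is upper semicontinuous at $y_i$ with respect to $d_Y$.
\end{proposition}

\begin{proof}
If $\cost_d(\hat\mu,\nu)=0$, the bounded Lipschitz function $\max\{0,1-m\,d(s_i,\cdot)\}$ has the same integral under both measures. Letting $m\to\infty$ gives $\nu\{s_i\}=\hat\mu\{s_i\}$ for each $i$. So the ball is $\{\hat\mu\}$, and the robust risk is $\avg\ell_f(s_i)$. Every feasible pair has $l_i\ge\ell_f(s_i)$. Hence \eqref{eq:main} holds if and only if, for each $\varepsilon>0$, some feasible pair has $l_i\le\ell_f(s_i)+\varepsilon$ for all $i$.

Such a pair gives $\ell_f(x_i,y)\le\ell_f(s_i)+\varepsilon+\lambda\kappa\, d_Y(y,y_i)$, so both conditions are necessary. Conversely, let $(\lambda,l)$ be feasible. Choose $\eta>0$ so that $\ell_f(x_i,y)\le\ell_f(s_i)+\varepsilon$ whenever $\kappa\, d_Y(y,y_i)<\eta$, and put
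\[
  \lambda':=\lambda+\frac1\eta\max_{i\in[n]}\big(l_i-\ell_f(s_i)\big),
  \qquad
  l_i':=\ell_f(s_i)+\varepsilon .
\]
The Lipschitz constraints still hold, since $\lambda'\ge\lambda$. The first constraint holds by the choice of $\eta$ when $\kappa\, d_Y(y,y_i)<\eta$. Otherwise
\[
  \ell_f(x_i,y)-\lambda'\kappa\, d_Y(y,y_i)\le l_i-(\lambda'-\lambda)\eta\le\ell_f(s_i).
\]
Thus $(\lambda',l')$ is feasible.
\end{proof}

Both conditions are automatic when $Y$ is finite and every $\ell_{f,y}$ is Lipschitz.

\end{document}
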